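# Finite best-response algorithms fail to learn a unique strict Nash equilibrium in generic continuous games

Claude

*Autonomous unpublished manuscript*

**Abstract**

Can players with more memory and deeper reasoning be trusted to find a Nash equilibrium, at least when it is unique and strict? Fujiwara-Greve and Nielsen showed that any given bounds on memory and on best-response iteration are defeated by some specially built games. We reverse the quantifiers and show that failure is typical. Fix two compact metric action spaces without isolated points, and give the uniform norm to the continuous games with a unique and strict equilibrium. In a dense $G_\delta$ set of these games, every algorithm in their class, whatever its finite memory and depth, stays bounded away from the equilibrium, unless a player starts at the equilibrium action. On the unit interval, infinitely differentiable games with this property are dense. No finite game has the property. For finite games and given bounds, we obtain open sets of traps whose cost in payoffs does not shrink as the bounds grow.

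**Keywords** Algorithm · Learning · Nash equilibrium · Impossibility · Genericity

## Introduction

This paper takes up two questions left open by Fujiwara-Greve and Nielsen [6]. They study algorithms that remember $K$ periods and either repeat a remembered action or best respond to a belief formed by at most $n$ steps of reasoning. Their Proposition 1 gives, for each $K$ and $n$, a continuum of finite games whose unique and strict Nash equilibrium these algorithms cannot reach from a set of initial profiles.

The first question is whether the game must be tailored to the algorithm. Each of their games can be solved by an algorithm with larger $K$ or $n$, so one may hope that failure only signals a shortage of capacity. We show that, with a continuum of actions, one game can defeat all $K$ and $n$ together. It can be a symmetric zero-sum game on $[0,1]$ with smooth payoffs (Proposition 2). Infinitely many actions are necessary for this (Proposition 4).

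The second question is whether such games are exceptional. Our main result (Proposition 1) says that they are typical in the sense of Baire category, among continuous games with a unique and strict equilibrium under the uniform norm. This holds exactly when neither of the compact action spaces has an isolated point. The failure occurs from every initial profile that contains no equilibrium action. If memory and depth grow on a prescribed schedule, any prescribed rate of convergence also fails generically (Corollary 1). Applied to finite games, the construction gives a stronger form of the result of [6] (Proposition 3).

Other impossibility results concern different classes of dynamics. Hart and Mas-Colell [10] treat uncoupled differential equations, and Viossat [17] gives games in which the best-reply and replicator dynamics miss a unique equilibrium from almost all initial states. The topological obstructions of Milionis et al. [14] and Soleymani et al. [16] rely on a continuum of equilibria, while Biggar et al. [3] study computational obstructions in nondegenerate games. Pangallo et al. [15] ask how often six particular algorithms converge in random finite games. We know of no earlier result in which a generic game with a unique strict equilibrium defeats all finite memories and depths. The sources of our techniques are credited where they are used.

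## Basic model

### Nash equilibrium

The action spaces $A_1,A_2$ are nonempty compact metric spaces, possibly finite. A *game* $G=(u_1,u_2)$ consists of continuous functions $u_i:A_i\times A_j\to\mathbb R$. Here $j\ne i$, and a player's own action is written first. Games carry the supremum norm $\|\cdot\|$. For compact $X$, let $\Delta(X)$ be the space of Borel probability measures on $X$, which is compact in the weak topology. We identify points with point masses and extend payoffs by expectation. Write $z^+=\max\{z,0\}$.

Define the *loss* of an action and the *gap* of a mixed profile by

$$\ell_i(x,\sigma_j)=\max_{x'\in A_i}u_i(x',\sigma_j)-u_i(x,\sigma_j),\qquad \operatorname{gap}(\sigma)=\max_i\int \ell_i(x,\sigma_j)\,d\sigma_i(x).$$

Both are continuous, and both change by at most $2\varepsilon$ when the game changes by at most $\varepsilon$. For a set $X$ of beliefs, $b_i(X)$ is the set of actions with zero loss against some member of $X$. It is compact if $X$ is.

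**Definition 1** A *Nash equilibrium* is a mixed profile with gap zero. A pure equilibrium $e$ is *strict* if $b_i(\{e_j\})=\{e_i\}$ for both $i$. Let $\mathcal U$ be the set of games that have exactly one Nash equilibrium, this equilibrium being strict. We denote it by $e=e(G)$.

Every game with compact metric action spaces and continuous payoffs has a Nash equilibrium (Glicksberg [7]). Compactness also gives the following.

**Remark 1** Any neighborhood of the set of Nash equilibria of a game contains all profiles with sufficiently small gap.

**Remark 2** $\mathcal U$ is a nonempty $G_\delta$ subset of the Banach space of games, and $e(\cdot)$ is continuous on it. If both action spaces are finite, $\mathcal U$ is open.

*Proof* Let $Q_i(G)$ be the set of best responses of $i$ to equilibrium strategies of $j$. This correspondence has nonempty values and a closed graph, so it is upper hemicontinuous. Hence the condition that both $Q_i(G)$ have diameter less than $1/N$ is open. A game belongs to $\mathcal U$ exactly when both sets are singletons, and then $Q_i(G)=\{e_i\}$. For finite action spaces, one large $N$ suffices. Finally, for any profile $y$, the payoffs $u_i(x,\cdot)=-\operatorname{dist}(x,y_i)$ define a member of $\mathcal U$. □

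Thus $\mathcal U$ is completely metrizable, and a countable intersection of its open dense subsets is dense.

### Motivating example

Table 1 gives the row player's payoffs in a symmetric zero-sum game.

**Table 1** A cycle and an equilibrium action

| | 1 | 2 | 3 | E |
|---|---|---|---|---|
| 1 | 0 | −3 | 3 | −1 |
| 2 | 3 | 0 | −3 | −1 |
| 3 | −3 | 3 | 0 | −1 |
| E | 1 | 1 | 1 | 0 |

Action $E$ beats every other action, so $(E,E)$ is the unique equilibrium, and it is strict. Cournot players, who best respond to the opponent's last action, never leave $\{1,2,3\}$. A player who can form the uniform belief on this set escapes to $E$.

Now split $E$ into four actions $1',2',3',E'$. Among themselves they play Table 1 multiplied by a small $\eta>0$. Against $1,2,3$, the actions $1',2',3'$ earn $1+\eta$, and $E'$ earns $1$. The unique equilibrium is $(E',E')$. But a player who escapes from the first cycle lands in the second, because $E'$ is not a best response to any belief on $\{1,2,3\}$.

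We will replace the second cycle by a trap for arbitrarily capable players, and then repeat the splitting. To reach generic games, we must also make room for such traps in an arbitrary member of $\mathcal U$ without creating new equilibria.

### Dynamic model and behavior rules

We use the rules of [6], which apply without change to compact action spaces. Play starts at a profile $a(1)$. In period $t\ge2$, let $Y_i$ be the set of actions of player $i$ in the last $\min\{K,t-1\}$ periods. For $Y=(Y_1,Y_2)$, put

$$Z_i^1(Y)=b_i(Y_j),\qquad Z_i^n(Y)=b_i\big(\Delta(Y_j\cup Z_j^{n-1}(Y))\big)\quad(n\ge2).$$

These sets are compact, and they increase with $n$ and with $Y$. An *S0-rule* selects from $Y_i$, and an *M$n$-rule* selects from $Z_i^n(Y)$. The latter class includes all rules that iterate best responses at most $n$ times.

**Definition 2** An *$n$-sophisticated learning mechanism with memory $K$* selects, for each player $i$ and each period $t\ge2$, an action $a_i(t)\in Y_i\cup Z_i^n(Y)$.

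The selection may be random and may depend on the date, the past and the game. Our negative results hold for every realization.

**Definition 3** For $k\ge2$, a nonempty compact set $C=C_1\times C_2$ is a *$k$-trap* if $Z_i^k(Y)\subset C_i$ for both $i$ whenever $Y_1\subset C_1$ and $Y_2\subset C_2$ are nonempty and have at most $k$ elements each. For a game in $\mathcal U$, the *margin* of $C$ is

$$\min\Big\{\operatorname{dist}(e_1,C_1),\ \operatorname{dist}(e_2,C_2),\ \min_{\sigma\in\Delta(C_1)\times\Delta(C_2)}\operatorname{gap}(\sigma)\Big\}.$$

No mechanism with $K,n\le k$ leaves a $k$-trap in which it starts. A $k$-trap is also a $k'$-trap for $k'\le k$. A positive margin keeps the actions away from the equilibrium, and it gives a lower bound on the gap of every mixture of them, including the empirical frequencies.

**Definition 4** A profile $a$ is *off equilibrium* if $a_1\ne e_1$ and $a_2\ne e_2$. A game in $\mathcal U$ is *unlearnable* if, for every $k$, every off-equilibrium profile lies in a $k$-trap with positive margin.

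No further initial profiles could be included. If $a_i(1)=e_i$, then repetition by $i$ and a best response by $j$ give $a(2)=e$.

## Impossibility of learning

**Proposition 1** *Suppose that neither $A_1$ nor $A_2$ has an isolated point, and let $(\varphi_k)$ be any positive sequence tending to zero. There is a dense $G_\delta$ subset of $\mathcal U$ in each of whose games the following holds. Every off-equilibrium profile lies, for infinitely many $k$, in a $k$-trap with margin at least $\varphi_k$. In particular, all these games are unlearnable.*

The proof uses four lemmas. The first two build a trap that survives perturbation. The third keeps the equilibrium unique when a trap is added, and the fourth makes room for the trap.

### Construction of traps

As in [6], we hide the equilibrium action behind actions that do better against narrow beliefs. In place of a cycle we use the tournaments of Erdős [5], which Anbalagan et al. [2] used to bound the supports of approximate equilibria.

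**Lemma 1** *For each $m\ge1$, there are a finite nonempty set $L$ and a symmetric zero-sum game $v$ on $L\cup\{o,E\}$, with $|v|\le4$, such that:*

*(a) $v(E,c)=1$ for all $c\ne E$;*

*(b) if $T\subset L$ and $|T|\le m$, the set $T^+$ of all best responses to beliefs on $T\cup\{o\}$ satisfies $T^+\subset L$ and $|T^+|\le3^{|T|}$.*

*Proof* In a uniformly random tournament on $M$ vertices, the probability that some $m$ vertices are not all beaten by a common vertex is at most $\binom Mm(1-2^{-m})^{M-m}$. This tends to zero as $M\to\infty$. So there is a tournament $L$ in which every set of at most $m$ vertices is beaten by a common vertex.

Let $\xi(c,c')$ be $1$, $0$ or $-1$ according as $c$ beats, equals or loses to $c'$. Take an injective $w:L\to[0,1]$, and for $c,c'\in L$ set

$$v(c,c')=3\xi(c,c')+w(c)-w(c'),\qquad v(c,o)=3+w(c).$$

Condition (a) and antisymmetry determine the other entries.

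Against each member of $T\cup\{o\}$, a vertex that beats all of $T$ earns at least $2$, while $E$ earns $1$ and $o$ earns at most $0$. Hence $T^+\subset L$. If two vertices $c$ have the same vector $(\xi(c,c'))_{c'\in T}$, the one with larger $w$ does strictly better against every member of $T\cup\{o\}$. Each of the at most $3^{|T|}$ vectors therefore contributes at most one element to $T^+$. □

Given $k$, let $m_0=2k$ and $m_{l+1}=m_l+3^{m_l}$, and take $L$ and $v$ from Lemma 1 with $m=m_k$. Let $W_i\subset A_i$. Suppose that for each player $i$ and each $c\in L\cup\{E\}$ we have chosen

- an open *cell* $V_{i,c}$, such that the closures of player $i$'s cells are pairwise disjoint and lie in $W_i$;
- a continuous $\chi_{i,c}:A_i\to[0,1]$ that vanishes outside $V_{i,c}$ and takes the value $1$ somewhere.

Let $p_i(x)$ be the distribution that gives probability $\chi_{i,c}(x)$ to each such $c$ and the remaining probability to $o$. We call the game

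$$h_i(x,x')=v(p_i(x),p_j(x'))$$

a *$k$-implant in $W$*. It is zero-sum and $\|h\|\le4$. By Lemma 1(a),

$$h_i(x,x')=1-\chi_{j,E}(x')\quad\text{whenever }\chi_{i,E}(x)=1.\tag{1}$$

**Lemma 2** *Let $g$ be a game in which, for each $i$, the function $g_i(x,\cdot)$ is the same for all $x\in W_i$. Let $h$ be a $k$-implant in $W$, and let $\eta>0$. Then the sets $C_i=A_i\setminus V_{i,E}$ form a $k$-trap in every game sufficiently close to $g+\eta h$.*

*Proof* For $T\subset L$, let $C_i(T)$ be $A_i$ with all cells $V_{i,c}$, $c\in(L\cup\{E\})\setminus T$, removed. These compact sets increase with $T$, and $C_i(L)=C_i$.

Let $|T|\le m_k$ and $\sigma_j\in\Delta(C_j(T))$. The distribution $\nu=\int p_j\,d\sigma_j$ is supported on $T\cup\{o\}$. Take $c\notin T^+$ and $x\in\overline{V_{i,c}}$. Then $p_i(x)$ is supported on $\{c,o\}$, and neither of these is a best response to $\nu$ in $v$. On the other hand, since $T^+\subset L$, there is $x'\in W_i$ such that $p_i(x')$ is a pure best response to $\nu$. The actions $x$ and $x'$ have the same payoffs in $g$, so $x$ has positive loss in $g+\eta h$.

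The loss is thus positive on each of finitely many compact sets $\overline{V_{i,c}}\times\Delta(C_j(T))$. It stays positive there in all sufficiently close games. In these games,

$$b_i\big(\Delta(C_j(T))\big)\subset C_i(T^+)\quad\text{whenever }|T|\le m_k.\tag{2}$$

Now let $Y_i\subset C_i$ have at most $k$ elements for each $i$. An action lies in at most one cell, so there is $T_0\subset L$ with $|T_0|\le2k$ and $Y_i\subset C_i(T_0)$ for both $i$. Put $T_{l+1}=T_l\cup T_l^+$. Then $|T_l|\le m_l$, and induction using (2) gives $Z_i^l(Y)\subset C_i(T_l)\subset C_i$ for $1\le l\le k$. □

**Definition 5** A game $g$ is *simple* if $g_i(x,x')=U_i(q_i(x),q_j(x'))$, where

- $\Gamma=(U_1,U_2)$ is a finite game on $B_1\times B_2$ with a unique and strict equilibrium $\beta$;
- $q_i:A_i\to\Delta(B_i)$ is continuous, and its range contains every pure action.

The *core* of player $i$ is $W_i=q_i^{-1}(\beta_i)$.

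A simple game need not belong to $\mathcal U$, since the actions in a core are interchangeable.

**Lemma 3** *For a simple game $g$, there is $\gamma>0$, depending only on $\Gamma$, with the following property. Let $y\in W_1\times W_2$. Let $H$ be a zero-sum game with $\|H\|\le\gamma$ such that, for both $i$, $H_i(y_i,y_j)=0$ and $H_i(y_i,x)>0$ for $x\ne y_j$. Then $g+H\in\mathcal U$, its equilibrium is $y$, and in this game*

$$\operatorname{gap}(\sigma)\ge\min\Big\{\gamma,\ \tfrac12\big[H_1(y_1,\sigma_2)+H_2(y_2,\sigma_1)\big]\Big\}\quad\text{for all }\sigma.\tag{3}$$

*Proof* By Remark 1 and strictness, choose $\gamma$ so that $\beta_i$ is a best response to $\mu_j$, for both $i$, whenever $\mu$ has gap at most $3\gamma$ in $\Gamma$.

Suppose that $\sigma$ has gap at most $\gamma$ in $g+H$. Its gap in $g$ is at most $3\gamma$. The profile $\mu_i=\int q_i\,d\sigma_i$ has this same gap in $\Gamma$, because $q_i$ attains every pure action. Hence switching from $\sigma_i$ to $y_i$ does not lower player $i$'s payoff in $g$. As $H$ is zero-sum, the two players' gains from these switches in $g+H$ add up to at least $H_1(y_1,\sigma_2)+H_2(y_2,\sigma_1)$. This proves (3).

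The right side of (3) is positive unless $\sigma=y$. For $x\ne y_i$, we have $g_i(x,y_j)\le g_i(y_i,y_j)$ and $H_i(x,y_j)=-H_j(y_j,x)<0$. So $y$ is a strict equilibrium, and there is no other equilibrium. □

### Approximation by simple games

**Lemma 4** *If neither action space has an isolated point, every $G\in\mathcal U$ is a uniform limit of simple games whose cores have nonempty interior.*

Restricting $G$ to a fine grid is not enough, because the restricted game may have many equilibria near $e$. We merge them by deforming a fixed-point problem, and then realize the new problem as a game. The deformation adapts the two-copy argument for commutativity of the fixed-point index (Dold [4]). The idea of realizing a map through duplicate actions and small bonuses comes from work on finite games by Govindan and Wilson [9] and Govindan et al. [8]. The proof below does not rely on their theorems.

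*Proof* Fix $\varepsilon>0$. Choose $\delta>0$ so that payoffs change by at most $\varepsilon$ when each action moves by less than $\delta$.

*Step 1: an approximate best-response map.* The set $P_i=\{x:\ell_i(x,e_j)\le\varepsilon/2\}$ is a neighborhood of $e_i$. Choose $\hat a_i\ne e_i$ so close to $e_i$ that $P_i$ contains the closed ball around $e_i$ of radius $\rho_i=\operatorname{dist}(\hat a_i,e_i)$. Define

$$d(\sigma)=\sum_i\int\min\{\operatorname{dist}(x,e_i),\rho_i\}\,d\sigma_i(x).$$

This function is affine and continuous, and it vanishes only at $e$. By compactness, there is $r>0$ such that $d(\sigma)\le5r$ implies $|\ell_i(x,\sigma_j)-\ell_i(x,e_j)|\le\varepsilon/4$ for all $i$ and $x$. By Remark 1, there is $\theta\in(0,\varepsilon/4)$ such that $\operatorname{gap}(\sigma)\le\theta$ implies $d(\sigma)<r$.

Take finite sets $F_i\subset A_i$ containing $e_i$ and $\hat a_i$. Make them so fine that every action is at distance less than $\delta$ from $F_i$, and that against every belief some member of $F_i$ has loss less than $\theta$. Let $S=\Delta(F_1)\times\Delta(F_2)$, a compact convex subset of a Euclidean space. Define a continuous $f:S\to S$ by letting $f_i(\sigma)$ give each $x\in F_i$ a probability proportional to $(\theta-\ell_i(x,\sigma_j))^+$. Our choices imply:

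- (F1) If $f(\sigma)=\sigma$, then $d(\sigma)<r$.
- (F2) If $d(\sigma)\le5r$, then $f_i(\sigma)$ is supported on $P_i$, and every $x\in P_i$ has $\ell_i(x,\sigma_j)\le\varepsilon$.

Let $J:S\to S$ move all of player $i$'s probability outside $P_i$ to $\hat a_i$, for each $i$. Then $d(J\tau)=d(\tau)$, and $J$ fixes every profile supported on $P_1\times P_2$.

*Step 2: merging the fixed points.* For $(\sigma,\tau)\in S\times S$ and $l=1,\dots,4$, put $\lambda_l=\min\{1,(6-l-d(\sigma)/r)^+\}$. As $d(\sigma)$ falls from $5r$ to $r$, these four numbers rise from $0$ to $1$ one after another. Define continuous maps into $S$ by

$$\begin{aligned}\Phi(\sigma,\tau)&=(1-\lambda_1)f(\sigma)+\lambda_1\big[(1-\lambda_3)J\tau+\lambda_3e\big],\\ \Psi(\sigma,\tau)&=(1-\lambda_4)f\big((1-\lambda_2)\sigma+\lambda_2\tau\big)+\lambda_4e.\end{aligned}$$

They have three properties:

- (i) $\Phi_i(\sigma,\tau)$ is supported on actions $x$ with $\ell_i(x,\sigma_j)\le\varepsilon$.
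- (ii) If $d(\sigma)\le r$, then $\Phi(\sigma,\tau)=\Psi(\sigma,\tau)=e$.
- (iii) If $\Phi(\sigma,\tau)=\sigma$ and $\Psi(\sigma,\tau)=\tau$, then $\sigma=\tau=e$.

Property (i) follows from the definition of $f$ and from (F2), and (ii) is immediate. For (iii), consider five cases.

1. If $d(\sigma)\ge5r$, then $\sigma=f(\sigma)$, contrary to (F1).
2. If $4r\le d(\sigma)\le5r$, then $\lambda_2=\lambda_3=\lambda_4=0$. So $\tau=f(\sigma)$, and $J\tau=\tau$ by (F2). Again $\sigma=f(\sigma)$, contrary to (F1).
3. If $3r\le d(\sigma)\le4r$, then $\lambda_1=1$ and $\lambda_3=\lambda_4=0$, so $\sigma=J\tau$. Thus $d$ equals $d(\sigma)$ at every mixture of $\sigma$ and $\tau$. By (F2), $\tau=\Psi(\sigma,\tau)$ is supported on $P_1\times P_2$. Hence $\sigma=\tau=f(\sigma)$, contrary to (F1).
4. If $2r\le d(\sigma)\le3r$, then $\lambda_1=\lambda_2=1$ and $\lambda_4=0$. So $\tau=f(\tau)$ and $d(\sigma)=(1-\lambda_3)d(\tau)<r$, a contradiction.
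5. If $d(\sigma)\le2r$, then $\lambda_1=\lambda_3=1$, so $\sigma=e$. By (ii), $\tau=e$.

*Step 3: a game with messages.* Player $i$ chooses $x_i\in F_i$ and a message $z^i=(s^i,\tau^i)\in S\times S$, where $s^i=(s^i_1,s^i_2)$. Put $\hat\tau^1=\Psi(z^2)$ and $\hat\tau^2=\tau^1$. Player $i$'s payoff is

$$\begin{aligned}U_i={}&u_i(x_i,x_j)+\min\{\varepsilon,\ell_i(x_i,s^j_j)\}\\&+\kappa\big[\Phi_i(z^j)(x_i)-s^j_i(x_i)+(r-d(s^j))^+\,\mathbf 1\{x_i=e_i\}\big]\\&-\kappa\big[\,|s^i_j-x_j|^2+|s^i_i-s^j_i|^2+|\tau^i-\hat\tau^i|^2\,\big].\end{aligned}$$

In the last line, $|\cdot|$ is the Euclidean norm and $x_j$ is read as a vertex of $\Delta(F_j)$. Choose $\kappa>0$ so small that $|U_i-u_i(x_i,x_j)|\le2\varepsilon$ everywhere.

The payoff is additively separable in the player's four choices $x_i,s^i_j,s^i_i,\tau^i$, so a best response optimizes each separately. Consider a mixed equilibrium, and let $\sigma_i$ be the distribution of $x_i$. An expected squared distance is uniquely minimized at the mean of the target. Therefore, almost surely, $s^i_j=\sigma_j$ for both $i$, and hence $s^i_i=\sigma_i$. Likewise $\tau^1$ is a constant $\tau$, and $\tau^2=\tau$. So both messages equal $(\sigma,\tau)$, and $\tau=\Psi(\sigma,\tau)$.

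Up to a constant, the payoff from choosing $x_i=x$ is now

$$-(\ell_i(x,\sigma_j)-\varepsilon)^++\kappa\big[\Phi_i(\sigma,\tau)(x)-\sigma_i(x)+(r-d(\sigma))^+\,\mathbf 1\{x=e_i\}\big].\tag{4}$$

Suppose that $\sigma_i\ne\Phi_i(\sigma,\tau)$. Some $x$ has $\Phi_i(\sigma,\tau)(x)>\sigma_i(x)$, and (4) is positive at $x$ by (i). Some $x'$ has $\sigma_i(x')>\Phi_i(\sigma,\tau)(x')$. The indicator term vanishes at $x'$, since $d(\sigma)<r$ forces $x'\ne e_i$ by (ii). So (4) is negative at $x'$, although $x'$ is played with positive probability. This is a contradiction.

Hence $\sigma=\Phi(\sigma,\tau)$, and (iii) gives $\sigma=\tau=e$. The only equilibrium is therefore $\beta$, where $\beta_i$ consists of $x_i=e_i$ and $z^i=(e,e)$. By (4), against $\beta_j$ the choice $x_i=e_i$ is better than every other member of $F_i$ by at least $\kappa r$.

*Step 4: finitely many messages.* Restrict each of $s^i_j,s^i_i,\tau^i$ separately to a finite grid containing its value at $\beta$. Call the resulting finite game $\Gamma$ and its action sets $B_i$. As the mesh tends to zero, the gaps of the equilibria of $\Gamma$, measured in the game of Step 3, tend to zero uniformly. By Remark 1, for a fine enough mesh all these equilibria are so close to $\beta$ that $e_i$ is the only optimal choice of $x_i$.

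In any equilibrium of $\Gamma$ we thus have $x_i=e_i$ for both players. The quadratic terms then force $s^i_j=e_j$, and next $s^i_i=e_i$. By (ii), $\Psi(z^2)=e$ whatever $\tau^2$ is. So $\tau^1=e$, and finally $\tau^2=e$. Each of these choices is uniquely optimal. Hence $\beta$ is the unique equilibrium of $\Gamma$, and it is strict.

*Step 5: back to the original actions.* For $\alpha\in B_i$, let $O_\alpha\subset A_i$ be the open $\delta$-ball around the $x_i$-component of $\alpha$. These balls cover $A_i$. Each is infinite, since there are no isolated points, so we can choose pairwise disjoint closed balls $D_\alpha\subset O_\alpha$ of positive radius. The open sets

$$O_\alpha\setminus\bigcup_{\alpha'\ne\alpha}D_{\alpha'},\qquad\alpha\in B_i,$$

still cover $A_i$. A partition of unity subordinate to them is a continuous map $q_i:A_i\to\Delta(B_i)$ that equals $\alpha$ on $D_\alpha$. The game $g_i(x,x')=U_i(q_i(x),q_j(x'))$ is simple, and player $i$'s core contains $D_{\beta_i}$. By the choices of $\kappa$ and $\delta$, $\|g-G\|\le3\varepsilon$. □

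### Generic games

*Proof of Proposition 1* For $N\ge2$, consider the games in $\mathcal U$ that have, for some $k\ge N$, a $k$-trap $C$ with margin at least $\varphi_k$ such that

$$C_i\supset\{x:\operatorname{dist}(x,e_i)\ge1/N\}\quad(i=1,2).\tag{5}$$

Let $\mathcal O_N$ be the interior of this set relative to $\mathcal U$. We show that $\mathcal O_N$ is dense.

Take $G\in\mathcal U$ and $\varepsilon>0$. By Lemma 4, there is a simple game $g$ within $\varepsilon$ of $G$ whose cores $W_i$ have interior points $y_i$. Take $\gamma$ from Lemma 3 and let $\eta=\min\{\varepsilon,\gamma/4\}$. Choose $\rho\in(0,1/(2N))$ so that, for both $i$, the closed $\rho$-ball around $y_i$ is a proper subset of the interior of $W_i$. Only now choose $k\ge N$, so large that $\varphi_k\le\min\{\rho,\eta\}/2$.

Let $V_{i,E}$ be the open $\rho$-ball around $y_i$, and let $\chi_{i,E}(x)=(1-\operatorname{dist}(x,y_i)/\rho)^+$. The part of the interior of $W_i$ outside the closed ball is open and nonempty, hence infinite, so it has room for any finite number of further cells. We can therefore complete these choices to a $k$-implant $h$ in $W$.

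Put $G'=g+\eta h$ and $C_i=A_i\setminus V_{i,E}$. By (1) and Lemma 3, $G'\in\mathcal U$, its equilibrium is $y$, and every mixed profile on $C$ has gap at least $\eta$. In every game of $\mathcal U$ sufficiently close to $G'$,

- $C$ is a $k$-trap, by Lemma 2;
- $\operatorname{dist}(e_i,y_i)<\rho/2$ for both $i$, by Remark 2;
- every mixed profile on $C$ has gap at least $\eta/2$.

In these games the margin of $C$ is at least $\varphi_k$, and (5) holds because $3\rho/2<1/N$. Thus $G'\in\mathcal O_N$, and $\|G'-G\|\le5\varepsilon$.

By Baire's theorem, $\bigcap_N\mathcal O_N$ is a dense $G_\delta$ subset of $\mathcal U$. In any of its games, a given off-equilibrium profile belongs to the trap in (5) for all large $N$. This yields infinitely many $k$. □

The argument works because the size $\eta$ of the perturbation and the radius $\rho$ of the excluded ball are fixed before $k$. A more capable algorithm only calls for more cells in the same space. For the same reason, capacities that grow over time do not secure any rate of convergence.

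**Corollary 1** *Suppose that neither action space has an isolated point. Fix finite bounds $K(t)$ and $n(t)$ on memory and depth in period $t$, and a positive sequence $\psi_t\to0$. For every game in a dense $G_\delta$ subset of $\mathcal U$, every off-equilibrium initial profile and every mechanism obeying these bounds:*

*(a) neither player ever plays the equilibrium action;*

*(b) for infinitely many $t$, all actions played by each player $i$ up to period $t$ are at distance at least $\psi_t$ from $e_i$, and every mixed profile over these actions has gap at least $\psi_t$.*

*Proof* Let $t(k)$ be the largest $t\le k$ such that $K(t'),n(t')\le k$ for all $2\le t'\le t$. Then $t(k)\to\infty$. Play that starts in a $k$-trap remains there through period $t(k)$. Apply Proposition 1 with $\varphi_k=\psi_{t(k)}$. This gives (b), which implies (a). □

The choice $K(t)=t$ is allowed, so the corollary covers perfect recall.

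### Smooth games and finite games

Unlearnability does not require irregular payoffs.

**Proposition 2** *Let $A_1=A_2=[0,1]$. The unlearnable games with $C^\infty$ payoffs are dense in $\mathcal U$ in the uniform norm. They include a symmetric zero-sum game.*

*Proof* With smooth partitions of unity in Step 5, the simple games of Lemma 4 are smooth. Fix such a game $g$, its constant $\gamma$, and $\varepsilon>0$. Choose $y$ and $\rho\in(0,1/2]$ so that the core $W_i$ contains the closed $\rho$-ball around $y_i$.

For $k\ge2$, let $W_i^k$ be the closed ball of radius $4^{-k}\rho$ around $y_i$. Take a $k$-implant $h^k$ in $W^k$ with smooth functions $\chi^k_{i,c}$, such that $V^k_{i,E}$ is the open ball of radius $4^{-k}\rho/2$ around $y_i$ and $\chi^k_{i,E}=1$ on $W_i^{k+1}$.

We choose numbers $\eta_k,r_k>0$ in turn, writing $G^1=g$ and $G^k=G^{k-1}+\eta_kh^k$. First take $\eta_k$ so small that $\eta_kh^k$ and all its derivatives of order at most $k$ are bounded by

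$$2^{-k}\min\{\varepsilon,\gamma,r_2,\dots,r_{k-1}\}.$$

On $W_i^k$ we have $\chi^l_{i,E}=1$ for all $l<k$. So $G^{k-1}_i(x,\cdot)$ is the same for all $x\in W_i^k$. By Lemma 2, there is $r_k>0$ such that the sets $C_i^k=[0,1]\setminus V^k_{i,E}$ form a $k$-trap in every game within $r_k$ of $G^k$.

The sum $H=\sum_{k\ge2}\eta_kh^k$ is smooth and zero-sum, with $\|H\|\le\min\{\varepsilon,\gamma\}$. By (1),

$$H_i(y_i,x)=\sum_{k\ge2}\eta_k\big(1-\chi^k_{j,E}(x)\big),$$

which is zero at $x=y_j$ and positive elsewhere. By Lemma 3, $g+H\in\mathcal U$ with equilibrium $y$.

For every $k$ we have $\|g+H-G^k\|<r_k$, so $C^k$ is a $k$-trap in $g+H$. Its margin is positive by compactness and uniqueness of the equilibrium. The sets $C_i^k$ increase to $[0,1]\setminus\{y_i\}$. Hence $g+H$ is unlearnable, which proves density.

For the last claim, take $g=0$, which is simple with a one-action game $\Gamma$, and make the same choices for both players. □

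For finite games, the same construction places a trap inside any game with a unique strict equilibrium.

**Proposition 3** *Let $\Gamma$ be a finite game with a unique and strict equilibrium. There is $\eta_0>0$ such that the following holds for all $\eta\in(0,\eta_0]$ and all $k\ge2$. After finitely many copies of the equilibrium actions are added to $\Gamma$, there is a nonempty open set of games within $5\eta$ of the enlarged game, in each of which:*

*(a) the equilibrium is unique and strict;*

*(b) the off-equilibrium profiles form a $k$-trap;*

*(c) every mixed profile on this trap has gap at least $\eta/2$.*

*Proof* Replace each equilibrium action by copies indexed by $L\cup\{E\}$, with $L$ as in the definition of a $k$-implant. The enlarged game $g$ is simple, and the copies form its cores. Use the individual copies as cells and their indicator functions as the $\chi_{i,c}$ to obtain a $k$-implant $h$.

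Let $\eta_0=\gamma/4$, which depends only on $\Gamma$. By (1) and Lemma 3, the $E$-copies form the unique and strict equilibrium of $g+\eta h$, and every mixed profile that avoids them has gap at least $\eta$. By Remark 2 and Lemma 2, a sufficiently small open ball around $g+\eta h$ has the required properties. □

Taking $k\ge\max\{K,n\}$ recovers Proposition 1 of [6]. Moreover, start from the one-action game and rescale payoffs to $[0,1]$. Then every mixture of the actions in the trap has gap at least $1/20$, whatever $K$ and $n$ are. In the games of [6], the uniform mixture over the cycle has gap less than $(K+n)^{-2}$ times the payoff range. Our games are much larger than theirs.

## Concluding remarks

### Extensions

The definition of a $k$-trap does not ask how the sets $Y_i$ were obtained. Players may therefore keep an unlimited archive of played and computed actions, draw any $k$ actions of each player from it, apply an M$k$-rule, and store the result. They may repeat this any finite number of times in each period. Propositions 1–3 still apply. In particular, if every belief is supported on at most $k$ archived actions, neither recall nor the number of best-response iterations needs to be bounded.

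### Limits of the result and future directions

The conditions on the action spaces are necessary, and the margins must tend to zero. Part (a) below is a form of the argument behind the convergence of double oracle algorithms (Adam et al. [1], Kroupa and Votroubek [13]); see also Hurkens [12] on long memory in finite games.

**Proposition 4** *(a) For any $G\in\mathcal U$, initial profile $a$ and $\delta>0$, there is $k$ with the following property. Some mechanism with $(K,n)=(k,2)$, and some mechanism with $(K,n)=(1,k)$, eventually keeps each player within $\delta$ of the equilibrium action. Hence no finite game with an off-equilibrium profile is unlearnable, and $\varphi_k$ cannot be replaced by a positive constant in Proposition 1.*

*(b) If either action space has an isolated point, there is a nonempty open subset of $\mathcal U$ on which Cournot play reaches the equilibrium by period 3 from every initial profile.*

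*Proof* (a) Call an action *derivable* if it occurs in a finite list $a_1,a_2,x^1,\dots,x^M$ in which each $x^l$ is a best response of one player to a belief over earlier entries of the other. Let $D_i$ be the set of derivable actions of player $i$. By concatenating lists, we see that $D_i$ contains all best responses to finitely supported beliefs on $D_j$. These beliefs are dense in $\Delta(\overline{D_j})$. By compactness and continuity, $\overline{D_i}$ therefore contains a best response to every belief on $\overline{D_j}$. An equilibrium of the game restricted to $\overline{D_1}\times\overline{D_2}$ is thus an equilibrium of $G$, so $e_i\in\overline{D_i}$.

Take a list that contains an action within $\delta$ of $e_i$ for each $i$. With memory $M+1$, the players can play the entries $x^l$ in order by M2-rules, the other player repeating an action each time. They then repeat the two desired actions forever. Alternatively, with $Y=(\{a_1\},\{a_2\})$, induction shows that an entry $x^l$ of player $i$ belongs to $Z_i^{l+1}(Y)$. So with memory $1$ and depth $M+1$, both desired actions can be played in period 2 and then repeated.

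(b) Suppose that $y_1\in A_1$ is isolated, and pick $y_2\in A_2$. The game with $u_1(x,\cdot)=\mathbf 1\{x=y_1\}$ and $u_2(x,\cdot)=-\operatorname{dist}(x,y_2)$ belongs to $\mathcal U$. In every game of $\mathcal U$ within $1/3$ of it, $y_1$ is strictly dominant. Cournot play gives $a_1(2)=e_1$ and $a(3)=e$. □

Our genericity is topological and refers to the uniform norm. It fails in the $C^2$ norm on $[0,1]^2$: near the game $u_i(x,\cdot)=-(x-1/2)^2$, best responses are contractions and Cournot play converges. We do not know what happens in the $C^1$ norm.

Like the result of [6], ours concerns algorithms that repeat actions or best respond. It does not cover random search, which can find pure equilibria of finite games with short recall (Hart and Mas-Colell [11]). Within the class studied here, however, a designer who faces a typical game of Proposition 1 cannot obtain convergence from an off-equilibrium start with any fixed memory and depth, even by choosing them after seeing the game.
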